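# The time exponent of the board packing problem is 2/3 under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Covering; Exact algorithms; Exponential Time Hypothesis

## Abstract

In the board packing problem (BoPP), rectangles are bought from a finite stock and placed, possibly overlapping, on a board whose cells have integer gains. The aim is to maximize the covered gain minus the cost. Assuming non-negative costs, we solve the problem on a board with $N$ cells in time $2^{O(N^{2/3})}$, up to a polynomial factor. Under the Exponential Time Hypothesis (ETH) the exponent $2/3$ is optimal, even for unit costs and gains in $\{-1,0,1\}$. The optimal exponent falls to $1/2$ if overlap is forbidden, if the stock is unlimited, or if no gain is negative. The last case rests on a rearrangement theorem for rectangles of different sizes. Under ETH we also determine the optimal exponent as a joint function of the two board dimensions, the number of rectangles, and the number of different sizes, provided that at least two sizes are allowed.

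## 1. Introduction

Consider a board with $m$ rows, $n$ columns and $N=mn$ cells, where cell $(i,j)$ has an integer gain $g_{ij}$. A stock $R$ of rectangles is available, and rectangle $r$ has height $h_r$, width $w_r$ and cost $c_r\ge0$, all integers. A solution buys some of the rectangles, each at most once, and places them on cells of the board without rotation. Rectangles may overlap. The profit is the total gain of the cells covered at least once, minus the total cost. Maximizing the profit is the *board packing problem* (BoPP) of Abraham, Dosa, Hvattum, Olaj, & Tuza (2023).

We call $(h_r,w_r)$ the *size* of $r$, and write $k=|R|$ for the number of rectangles and $d$ for the number of different sizes. By symmetry we assume $m\le n$. The input lists all gains and all rectangles, and running times are stated up to factors polynomial in its length.

Abraham et al. proved that BoPP is NP-hard. They then examined experimentally how its difficulty depends on the size of the board, on the number and variety of the rectangles, and on the gains. We study the worst-case form of this question. Our lower bounds assume the Exponential Time Hypothesis (ETH), which implies that 3-SAT cannot be solved in time $2^{o(\nu)}$ on formulas of length $\nu$ (Impagliazzo, Paturi, & Zane, 2001). The reduction of Abraham et al. then excludes time $2^{o(\sqrt N)}$, while dynamic programming over sets of cells takes time $2^N$. We know of no better earlier bounds in terms of $N$. The true exponent lies strictly between these two.

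**Theorem 1.**

*(i) BoPP can be solved in time $2^{O(N^{2/3})}$. Under ETH it cannot be solved in time $2^{O(N^{2/3-\varepsilon})}$ for any $\varepsilon>0$, even on square boards with unit costs and gains in $\{-1,0,1\}$.*

*(ii) Consider the three variants in which (a) all gains are non-negative, (b) overlap is forbidden, or (c) every rectangle may be bought any number of times. Each can be solved in time $2^{O(\sqrt N\log^3N)}$. Under ETH none can be solved in time $2^{O(N^{1/2-\varepsilon})}$ for any $\varepsilon>0$.*

Thus the exponent $2/3$ needs negative gains, overlap and a finite stock together. Table 1 shows the finer classification proved in Section 5.

**Table 1.** Logarithm of the optimal running time under ETH, up to factors $n^{o(1)}$, when at least two sizes are allowed. Theorem 5 gives the precise statement.

| Gains | Logarithm of the running time |
|---|---|
| arbitrary, or in $\{-1,0,1\}$ | $\min\{k,\ m+\min\{d,\ m\sqrt n,\ (mn)^{2/3}\}\}$ |
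| non-negative, or in $\{0,1\}$ | $\min\{k,\ m+\min\{d,\ \sqrt{mn}\}\}$ |

One line of related work concerns exact algorithms for geometric packing and covering. For many planar problems the optimal exponent is $1/2$, because solutions have small separators (de Berg, Bodlaender, Kisfaludi-Bak, Marx, & van der Zanden, 2020; Marx & Pilipczuk, 2022). A board has small separators too, but its two sides compete for the same stock. The closest result of this kind is due to Bodlaender & van der Zanden (2020), who showed that packing given polyominoes of total area $N$ takes time $2^{\Theta(N/\log N)}$ under ETH. Their pieces carry information in their shapes. A rectangle carries only two numbers, and our lower bound has to rely on heavy overlap instead.

Another line concerns lower bounds for numerical problems. The construction of Behrend (1946) was used for Subset Sum by Abboud, Bringmann, Hermelin, & Shabtay (2019) and for scheduling by Bringmann, Dürr, & Węgrzycki (2026). Chen, Tao, & Verschae (2022) used related sets to encode satisfiability in load balancing with numbers of almost linear magnitude. We also use Behrend's encoding. Our additional task is to realize the resulting equations geometrically. Roughly speaking, we need $s^2$ rectangles of different sizes to make interacting choices within an area of $s^3$, although their total area is $s^4$.

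Section 2 presents the reductions and Section 3 the algorithm. Section 4 proves the rearrangement theorem that handles non-negative gains. Section 5 combines these results, and Section 6 lists some open questions.

## 2. Lower bounds for board packing

Call a CNF formula *normal* if each clause has one to three literals on distinct variables, and each variable occurs once negated and twice unnegated. Its *length* $\nu$ is the number of literal occurrences.

Every 3-CNF formula can be made normal with a linear increase in length, as in Tovey (1984). First eliminate variables that occur only once. Then replace the occurrences of each variable by new variables joined in a cycle of implications, and negate variables where necessary. Under ETH, satisfiability of normal formulas therefore cannot be decided in time $2^{o(\nu)}$.

Logarithms have base 2, and $a\preceq b$ means $a\le 2^{O(\sqrt{\log\nu})}\,b$. Our boards are assembled from rectangular *blocks* of gains. The blocks may be put in arbitrary disjoint positions of any board that has room for them, and all remaining cells have gain 0.

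**Theorem 2.** *From a normal formula $\Phi$ of length $\nu$, each of the following can be constructed in polynomial time. In each case all costs are 1, and a specified profit is attainable if and only if $\Phi$ is satisfiable.*

*(i) One block of size $15\nu\times4\nu$ with gains in $\{0,1\}$, and at most $3\nu$ rectangles of two sizes.*

*(ii) For any given integer $1\le s\le\sqrt\nu$: a set of $\preceq\nu/s$ blocks with gains in $\{-1,0,1\}$, of common height $\preceq s$ and common width $\preceq\nu/s$, and $\preceq\nu$ rectangles.*

*(iii) A set of $\preceq\nu$ blocks with gains in $\{0,1\}$, of height 1 and common width $\preceq\nu$, and $\preceq\nu$ rectangles. Here the equivalence also holds when overlap is forbidden.*

Part (ii) is the main construction. For $s=\lfloor\sqrt\nu\rfloor$ its total area is $\nu^{3/2+o(1)}$. The other two parts complete the classification.

**Proof of (i).** Let $G=(V,E)$ have the literal occurrences $1,\dots,\nu$ as vertices. Join two of them if they lie in the same clause or are complementary. The maximum degree is at most 4. If $\Phi$ has $t$ clauses, it is satisfiable exactly when $G$ has an independent set of size $t$.

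Put $H=5\nu$ and assign row $H+5i$ to vertex $i$. Give each edge $ii'$, with $i<i'$, its own column and its own *middle row* $\mu\in\{H+5i+1,\dots,H+5i+4\}$. In this column put ones in the five rows
$$\mu-H+1\ <\ H+5i\ <\ \mu\ <\ H+5i'\ <\ \mu+H-1 .$$
Add columns containing a single one until every vertex row has exactly four ones. Every other row has at most one. All of this fits in a $15\nu\times4\nu$ block, whose other gains are 0. The stock consists of $t$ rectangles of size $1\times4\nu$ and $|E|$ rectangles of size $H\times1$.

A horizontal rectangle covers at most four ones, and a vertical rectangle at most three. Profit $3t+2|E|$ is thus attained exactly when all rectangles are bought, all reach these bounds, and no one is covered twice.

In such a solution each vertical rectangle covers the middle one of an edge column, so every edge column contains exactly one vertical rectangle. That rectangle also covers a one in the row of an endpoint. Hence the horizontal rectangles occupy the rows of $t$ independent vertices.

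Conversely, given an independent set of size $t$, cover its rows. In each edge column, cover the three upper or the three lower ones, choosing the side of an endpoint outside the set. ∎

**Proof of (ii).** We first spread the formula over a grid of high dimension. We then translate it into equations between vectors in the plane, and finally draw these equations on the board. Put
$$D=\lceil\sqrt{\log\nu}\,\rceil,\qquad B=\lceil s^{1/D}\rceil+1,\qquad X=\{0,\dots,B-1\}^D,\qquad\Gamma=X\times X .$$
Then $2\le B\preceq1$ and $s\le B^D\le3^Ds$. Points of $\Gamma$ are *adjacent* if their Euclidean distance is 1.

*Step 1: making the formula local.* We use the classical routing argument for rearrangeable networks (Beneš, 1965).

**Lemma 1.** *Suppose that each point of $\{0,\dots,B-1\}^q$ is the source of at most $Y$ tokens and the target of at most $Y$ tokens. Then the tokens can be brought to their targets in $2q-1$ rounds, which change only the coordinates $q,q-1,\dots,1,\dots,q-1,q$ respectively, with at most $Y$ tokens at each point between rounds.*

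*Proof.* The case $q=1$ is trivial. For $q>1$, form a bipartite multigraph on two copies of the set of lines parallel to axis $q$. Each token gives an edge from its source line to its target line. The degrees are at most $BY$, so König's theorem gives a proper edge coloring with $BY$ colors. Divide the colors into classes $0,\dots,B-1$ of $Y$ colors each.

In the first round, set coordinate $q$ of each token to its class. In each of the $B$ resulting hyperplanes, a point holds at most $Y$ tokens and lies on the target line of at most $Y$ tokens of that class. Apply induction in all hyperplanes simultaneously to bring each token to its target line. The last round brings it to its target. ∎

Let $Z=\lceil\nu/s^2\rceil$. Assign the variables and clauses of $\Phi$ to points of $\Gamma$, with at most $Z$ variables and at most $Z$ clauses per point. For each literal occurrence, route a token from the point of its variable to the point of its clause, using Lemma 1 with $Y=3Z$. Break each move into unit steps, so that each token follows a walk. A line carries at most $3BZ$ tokens in a round, so each point is visited $O(DBZ)$ times in total.

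For a variable assigned to $\gamma$, choose a point $\gamma'$ adjacent to $\gamma$. Prepend $\gamma'$ to the walks of its two positive occurrences, and prepend $\gamma,\gamma'$ to the walk of its negative occurrence. The bound on visits remains valid.

Let $\omega_0,\dots,\omega_t$, with $t\ge1$, be the walk of an occurrence of a literal $\ell$ in a clause $C$. Introduce new variables $z_1,\dots,z_t$. Put the clause $\ell\vee\neg z_1$ at $\omega_0$, and put $z_i\vee\neg z_{i+1}$ at $\omega_i$ for $1\le i<t$. Replace $\ell$ by $z_t$ in $C$, which stays at $\omega_t$. The new clauses force $z_t\Rightarrow\ell$, and they hold when every $z_i$ equals $\ell$. The resulting formula $\Psi$ is therefore satisfiable exactly when $\Phi$ is.

Write $\lambda_C$ for the location of a clause $C$ of $\Psi$. *Mark* the clauses that contain a negated variable of $\Phi$. The following properties hold.

- Each point holds at most $L$ clauses, where $L=O(DBZ)\preceq\nu/s^2$. Thus $\Psi$ has at most $LB^{2D}\preceq\nu$ clauses.
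- Each variable occurs negated in one clause $C_0$, and unnegated in one clause $C_1$ or two clauses $C_1,C_2$. We call $\lambda=\lambda_{C_0}$ its *home*. Its positive occurrences lie at a single point $\lambda'$ adjacent to $\lambda$.
- If $C_2$ exists, then $C_0$ is marked while $C_1$ and $C_2$ are not.

Number the at most $3L$ variables that share each home. The *color* of a variable consists of this number and the residues modulo 9 of the coordinates of its home. There are $\chi\le3L\cdot9^{2D}\preceq\nu/s^2$ colors. Distinct variables of the same color have homes at distance at least 9.

*Step 2: vectors in the plane.* Following Behrend (1946), define for $x\in X$
$$\beta(x)=\sum_{i=1}^Dx_i(4B)^{i-1}+(4B)^D\|x\|^2 .$$
Then $0\le\beta(x)<\Lambda$, where $\Lambda=DB^2(4B)^D\preceq s$. Adding at most four such values causes no carry in the lowest $D$ digits. The sum therefore determines both the sum of the arguments and the sum of their squared norms.

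Put $K=9L$, and for $\lambda=(x,y)\in\Gamma$ let
$$A(\lambda)=\beta(x)\,(1,-K)+\beta(y)\,(1,-2K)\in\mathbb Z^2 .$$
The two direction vectors are linearly independent, which gives the following property.

(∗) *A sum of at most four vectors $A(\lambda_i)$ determines $\sum_i\lambda_i$ and $\sum_i\|\lambda_i\|^2$.*

Number the clauses at each point by $i=0,1,\dots$. Put $f(C)=3i+1$ if $C$ is marked and $f(C)=3i$ otherwise, so that $0\le f(C)<3L$. Define
$$\sigma(C)=2A(\lambda_C)+(0,f(C)).$$
The map $\sigma$ is injective: its second coordinate modulo $K$ gives $f(C)$, and then (∗) gives $\lambda_C$.

Each variable $z$, with home $\lambda$ and clauses $C_0,C_1$ and possibly $C_2$, receives *upper ports* $u_z,u'_z$ and *lower ports* $v_z,v'_z$. Ports are distinct objects that inherit the color of their variable. They carry the vectors
$$u_z=A(\lambda),\qquad v_z=\sigma(C_0)-u_z,\qquad v'_z=\sigma(C_1)-u_z,\qquad u'_z=\sigma(C_2)-v_z .$$
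The port $u'_z$ is omitted if $C_2$ does not exist. Every port of $z$ has the form
$$2A(\mu)-A(\lambda)+(0,e),\qquad |e|<3L, \tag{1}$$
where $\mu=\lambda$ for the unprimed ports and $\mu=\lambda'$ for the primed ones.

Call $(u_z,v_z,C_0)$, $(u_z,v'_z,C_1)$ and $(u'_z,v_z,C_2)$ the *regular triples*. They correspond to the literal occurrences of $\Psi$, and two of them share a port exactly when their literals are complementary. Consequently:

(∗∗) *$\Phi$ is satisfiable if and only if one can choose a regular triple for every clause of $\Psi$ without using any port twice.*

The next lemma shows that there are no unintended equations within a color.

**Lemma 2.** *If an upper port $u$ and a lower port $v$ have the same color and $u+v=\sigma(C)$, then $(u,v,C)$ is regular.*

*Proof.* Write $u$ and $v$ in the form (1), with parameters $\mu_1,\lambda_1,e_1$ and $\mu_2,\lambda_2,e_2$. The number $e_1+e_2-f(C)$ is divisible by $K$ and has absolute value less than $9L=K$, so it is zero. Hence
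$$2A(\mu_1)+2A(\mu_2)=A(\lambda_1)+A(\lambda_2)+2A(\lambda_C).$$
By (∗), the same equation holds for the points themselves and for their squared norms. Both sides have four terms, so it also holds for their squared distances from $\lambda_C$:
$$\sum_{i=1}^2\big(2\|\mu_i-\lambda_C\|^2-\|\lambda_i-\lambda_C\|^2\big)=0 .$$
The identity $2\|a\|^2-\|b\|^2=\|2a-b\|^2-2\|a-b\|^2$ turns this into
$$\sum_{i=1}^2\|2\mu_i-\lambda_i-\lambda_C\|^2=2\sum_{i=1}^2\|\mu_i-\lambda_i\|^2\le4 .$$
Thus $\|\lambda_i-\lambda_C\|\le2+2\|\mu_i-\lambda_i\|\le4$, and $\|\lambda_1-\lambda_2\|\le8$. Since the colors agree, $u$ and $v$ belong to the same variable $z$.

If $(u,v)=(u'_z,v'_z)$, then $u+v=\sigma(C_1)+\sigma(C_2)-\sigma(C_0)$. The second coordinate of this vector is 2 modulo 3, whereas that of $\sigma(C)$ is 0 or 1 modulo 3. So this pair is excluded. Each remaining pair belongs to a regular triple, and the injectivity of $\sigma$ shows that $C$ is the clause of that triple. ∎

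*Step 3: staircases.* For each variable, the points $\lambda$ and $\lambda'$ differ in just one of the two factors of $\Gamma=X\times X$. Call it the *moving* factor. Put two variables in the same *group* if they have the same color, the same moving factor, and the same value in the other factor. There are at most $2\chi B^D\preceq\nu/s$ groups.

**Lemma 3.** *The difference of two distinct upper ports of a group has one positive and one negative coordinate, and its second coordinate has absolute value at least 3. The same holds for lower ports.*

*Proof.* Let a bar denote projection to the moving factor. By (1), each port of the group equals
$$\big(2\beta(\bar\mu)-\beta(\bar\lambda)\big)(1,-K')+(0,e)$$
plus a vector common to the group. Here $K'\in\{K,2K\}$ also depends only on the group.

Suppose that two upper ports, or two lower ports, have the same coefficient $2\beta(\bar\mu)-\beta(\bar\lambda)$. The absence of carries gives $2\mu_1-\lambda_1=2\mu_2-\lambda_2$, so $\|\lambda_1-\lambda_2\|\le4$. The ports then belong to the same variable and have $\mu_1=\mu_2$, so they are the same port.

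Distinct ports therefore differ by $(\Delta,-K'\Delta+e')$, with a nonzero integer $\Delta$ and $|e'|<6L$. The claim follows from $K'\ge9L$. ∎

*Step 4: the board.* Put $P=4\Lambda\preceq s$ and $Q=7K\Lambda\preceq\nu/s$. For every port and every $\sigma(C)$, the first coordinate has absolute value less than $P$ and the second has absolute value less than $Q$.

Each group receives a block of size $8P\times8Q$. Let $o$ be the cell $(4P,4Q)$ of this block. Draw each upper port $u$ of the group at the cell $o-(P,Q)-u$, and each lower port $v$ at the cell $o+(P,Q)+v$. Upper ports thus lie strictly above and to the left of $o$, and lower ports lie strictly below and to the right of it.

Every port cell has gain $1$ and two *guards* of gain $-1$. The guards of an upper port are the cells immediately above it and to its left. Those of a lower port are immediately below it and to its right. A port and its guards form a *detector*. By Lemma 3, the detectors are pairwise disjoint. All other gains are 0.

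For each clause $C$ of $\Psi$, the stock contains one rectangle of size $(2P+1,2Q+1)+\sigma(C)$. Its height is at most $3P$ and its width at most $3Q$. Ports of different blocks are more than $4P$ rows or more than $4Q$ columns apart, so no rectangle covers two such ports. Within a block, the rectangle of $C$ can have $u$ as its top left corner and $v$ as its bottom right corner exactly when $u+v=\sigma(C)$. The target profit is the number of clauses of $\Psi$.

Suppose that $\Phi$ is satisfiable. Choose triples as in (∗∗), and place each rectangle with its corners on the two ports $u,v$ of its triple. By Lemma 3, any other upper port of the block lies strictly above or strictly to the left of $u$. Its whole detector is therefore outside this rectangle. The same argument applies to lower ports, and the guards of $u$ and $v$ are outside as well. Each rectangle thus collects gain 2 from its own ports at cost 1, and the target is attained.

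Conversely, consider any solution. A detector contributes at most 1, and it contributes a positive amount only if its port is covered and neither guard is. In that case a rectangle covering the port has it as its top left corner if the port is upper, and as its bottom right corner if the port is lower. Charge the detector to one such rectangle. Each bought rectangle receives at most two charges and costs 1.

If the target is attained, then all rectangles are bought and each receives two charges. Its two ports lie in one block and so have the same color. By Lemma 2 they form a regular triple with its clause. No port is charged twice, so $\Phi$ is satisfiable by (∗∗). ∎

**Proof of (iii).** We pass through 3-Partition with numbers of almost linear magnitude. A comparable encoding for load balancing was given by Chen et al. (2022). Ours follows quickly from Lemma 2.

Carry out Steps 1 and 2 with $s=\lfloor\sqrt\nu\rfloor$, and number the colors $1,\dots,\chi$. Let there be $p\preceq\nu$ ports and $t$ clauses. If $p<2t$, then $\Phi$ is unsatisfiable by (∗∗), and we output a trivial no-instance. Otherwise take the following $3p$ vectors in $\mathbb Z^4$, whose total is zero.

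| Object | Vector | Mirror vector |
|---|---|---|
| upper port $u$ of color $j$ | $(1,j,u)$ | $(-11,-j,-u)$ |
| lower port $v$ of color $j$ | $(2,-j,v)$ | $(-12,j,-v)$ |
| clause $C$ | $(-3,0,-\sigma(C))$ | $(23,0,\sigma(C))$ |
| each of $p-2t$ fillers | $(10,0,0,0)$ | none |

If $\Phi$ is satisfiable, these vectors split into triples of sum zero. Use the triples of (∗∗) and their mirrors, and join each unused port with its mirror and a filler.

Conversely, suppose that such a splitting exists. The first coordinates show that a triple containing $(-3,0,-\sigma(C))$ must be completed by the vectors of an upper and a lower port. By the other coordinates and Lemma 2, this triple is regular. Hence $\Phi$ is satisfiable.

Map the vectors linearly to integers by a mixed-radix encoding, with each radix just above three times the largest absolute value in its coordinate. Three images sum to zero exactly when the three vectors do. The images have absolute value at most some integer $M\preceq\chi PQ\preceq\nu$.

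For each image $a$, take a rectangle of size $1\times(5M+a)$. Take $p$ blocks, each consisting of $15M$ ones followed by a zero. A rectangle adds at most its width minus 1 to the profit, and the widths sum to $15Mp$. Profit $15Mp-3p$ is therefore attained exactly when the rectangles tile the runs of ones without overlap. All widths lie in $[4M,6M]$, so each run must receive three rectangles. Such tilings correspond to the splittings above. ∎

## 3. Dynamic programming algorithm

The algorithm sweeps the board and records how many rectangles of each size have been bought. The main point is that few such records are needed. Counting of a similar kind underlies subexponential algorithms for bin packing (O'Neil, 2011).

Call a family of placed rectangles *irredundant* if each member has a *private* cell, covered by no other member. Since costs are non-negative, an optimal solution with the fewest rectangles is irredundant.

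**Lemma 4.** *An irredundant family on a board with $N$ cells satisfies $\sum_r w_r\le2N$ and $\sum_r h_r\le2N$.*

*Proof.* Choose a private cell for each member, and consider the members whose chosen cell lies in a given row. They meet this row in intervals. Among any three intervals with a common cell, one is contained in the union of the other two, which is impossible here. So no cell of the row lies in three of them, and their widths sum to at most $2n$. Summing over the rows gives the first inequality. The second is symmetric. ∎

The *usage vector* $U$ of a solution gives the number $U(h,w)$ of bought rectangles of each size $(h,w)$ in the stock. Let $\mathcal U$ consist of all non-negative integer vectors on these sizes that satisfy
$$\sum_{h,w}(h+w)\,U(h,w)\le4N .$$
By Lemma 4, $\mathcal U$ contains the usage vector of an optimal solution.

**Lemma 5.** *We have $\ln|\mathcal U|\le\min\{6N^{2/3},\ 6m\sqrt n,\ d\ln(2N+1)\}$.*

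*Proof.* Every entry is at most $2N$, which gives the last bound. For the others we use the standard generating-function estimate for partitions. For $t>0$,
$$|\mathcal U|\le e^{4Nt}\prod_{h=1}^m\prod_{w\ge1}\big(1-e^{-t(h+w)}\big)^{-1}.$$
Expand the logarithm and use $\sum_{w\ge1}e^{-jtw}\le1/(jt)$. This gives
$$\ln|\mathcal U|\le4Nt+\sum_{j\ge1}\frac1j\cdot\frac1{jt}\min\Big\{m,\frac1{jt}\Big\}\le4Nt+2\min\Big\{\frac mt,\frac1{t^2}\Big\}.$$
Now take $t=N^{-1/3}$ and $t=n^{-1/2}$. ∎

**Theorem 3.** *BoPP can be solved in time $(n+1)^m|\mathcal U|$, and hence in time $2^{O(N^{2/3})}$. The variants without overlap and with unlimited stock can be solved in time $2^{O(\sqrt N\log N)}$.*

**Proof.** We find a longest path in an acyclic digraph. A state is a triple $(j,\pi,U)$. Here $j\in\{1,\dots,n+1\}$ is the current column, $\pi_i\in\{0,\dots,n\}$ is the rightmost column covered so far in row $i$, and $U\in\mathcal U$. The initial state is $(1,0,0)$. A state with $j\le n$ has two kinds of outgoing arcs.

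1. *Buy.* Choose a size $(h,w)$ and a position on the board with left column $j$. The stock must contain more than $U(h,w)$ rectangles of this size. Pay for the $(U(h,w)+1)$-st cheapest one and increase $U(h,w)$ by one, provided that $U$ stays in $\mathcal U$. In each row $i$ of the rectangle, replace $\pi_i$ by $\max\{\pi_i,j+w-1\}$.
2. *Advance.* Collect $\sum_{i:\,\pi_i\ge j}g_{ij}$ and increase $j$ by one.

When a path leaves column $j$, it has placed exactly those of its rectangles that start in a column up to $j$. So cell $(i,j)$ is covered precisely when $\pi_i\ge j$. The length of a path to column $n+1$ is thus the profit of a feasible solution.

Conversely, $\mathcal U$ is closed under decreasing entries. Every solution with usage vector in $\mathcal U$ therefore gives a path whose length is at least its profit. We generate only reachable states, of which there are at most $(n+1)^{m+1}|\mathcal U|$. Since $m\le\sqrt N$, Lemma 5 gives the first claim.

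With unlimited stock, omit $U$, always pay the lowest price for a size, and keep only those buying arcs that change $\pi$.

Without overlap, allow a purchase only if $\pi_i<j$ in all rows of the new rectangle. Replace $\mathcal U$ by the set of vectors with $\sum hw\,U(h,w)\le N$. As in Lemma 5, the natural logarithm of their number is at most
$$Nt+\sum_{j\ge1}\sum_{h=1}^m\frac1{j^2th}\le Nt+\frac{2(1+\ln m)}t .$$
For $t=N^{-1/2}$ this is $O(\sqrt N\log N)$. ∎

## 4. Non-negative gains

The guards in Section 2 punish a rectangle for being slightly too large. Without negative gains, a larger rectangle can take over the work of a smaller one. We show that this severely limits the variety that a solution needs. The shifting in the proof is related to the linear grouping of Fernandez de la Vega & Lueker (1981), but here it causes no loss.

**Theorem 4.** *Let $H,W$ be positive integers. Let $F$ be a family of rectangles of pairwise different sizes, with heights in $[H,2H)$ and widths in $[W,2W)$, placed on a board with $N$ cells. Then at most $40\sqrt N$ members of $F$ can be translated within the board so that they cover every cell originally covered by $F$.*

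**Proof.** We may assume $|F|>40\sqrt N$. As the sizes are different, $HW\ge|F|>40\sqrt N$. Put
$$a=\lceil\sqrt N/W\rceil,\qquad b=\lceil\sqrt N/H\rceil,\qquad\Delta=(2a-2,\ 2b-2).$$
Then $a-1<H/40$ and $b-1<W/40$, so $a\le H\le m$ and $b\le W\le n$. Also $\Delta\ne0$. Otherwise $H,W\ge\sqrt N$, which forces $H=m$, $W=n$ and $|F|\le1$.

*Few enlarged rectangles suffice.* Cut the board into tiles of size $a\times b$, truncated at its bottom and right sides. The tiles form a coarse board with at most $4N/(ab)$ cells. The *hull* of a member of $F$ is the union of the tiles that it meets. It is a rectangle within the board, and its size exceeds that of the member by at most $\Delta$, coordinatewise.

Choose an inclusion-minimal subfamily $F_0\subseteq F$ whose hulls cover all cells covered by $F$. These hulls are irredundant on the coarse board, and each is at least $W/b$ tiles wide. Lemma 4 gives $|F_0|\,W/b\le8N/(ab)$, so
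$$|F_0|\le\frac{8N}{aW}\le8\sqrt N .$$

*The family itself supplies the enlargements.* Partition the $HW$ possible sizes into maximal arithmetic progressions with difference $\Delta$. A size is last in its progression only if adding $\Delta$ takes it out of $[H,2H)\times[W,2W)$. The number of progressions is therefore at most
$$(2a-2)W+(2b-2)H<4\sqrt N .$$
Within each progression, order the members of $F$ by size. Each member except the largest has a *successor*, which is larger by at least $\Delta$. Distinct members have distinct successors.

Now lift all rectangles from the board. For each member of $F_0$ that has a successor, place that successor over the member's hull. This can be done within the board, because the hull lies in the board and the successor fits on it.

Fewer than $4\sqrt N$ hulls remain. Each has height at most $3H$ and width at most $3W$, so it splits into at most nine pieces of size at most $H\times W$. Any member of $F$ can cover any one piece. The total number of rectangles required is at most
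$$|F_0|+8\cdot4\sqrt N\le40\sqrt N<|F| ,$$
so enough unused members are available. ∎

**Corollary 1.** *If all gains are non-negative, some optimal solution uses at most $40\sqrt N(1+\log N)^2$ different sizes, and BoPP can be solved in time $2^{O(\sqrt N\log^3N)}$.*

**Proof.** Take an optimal solution with the fewest rectangles. Classify its sizes by the powers of two $H,W$ with $H\le h<2H$ and $W\le w<2W$. There are at most $(1+\log N)^2$ classes.

Suppose that one class contains more than $40\sqrt N$ sizes. Apply Theorem 4 to a family with one bought rectangle of each of these sizes. Move the selected members and discard the other members of this family. No covered cell is lost and no new rectangle is bought. As gains and costs are non-negative, the new solution is optimal and has fewer rectangles, a contradiction.

We may therefore restrict $\mathcal U$ in Theorem 3 to vectors with at most $S=\lfloor40\sqrt N(1+\log N)^2\rfloor$ nonzero entries. This set is still closed under decreasing entries, and it has at most $(2N^2+1)^S$ members. ∎

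## 5. The effect of board size, number of rectangles, and variety

Fix rational numbers $0\le\alpha\le1$, $\kappa>0$ and $\delta\ge0$. Consider the instances with
$$m\le n^\alpha,\qquad k\le n^\kappa,\qquad d\le2n^\delta .$$
The factor 2 ensures that two sizes are always allowed. Put
$$\varphi=\begin{cases}\min\{\alpha+\tfrac12,\ \tfrac23(1+\alpha)\}&\text{for arbitrary gains,}\\[2pt] \tfrac12(1+\alpha)&\text{for non-negative gains,}\end{cases}$$
and
$$\tau=\min\big\{\kappa,\ \max\{\alpha,\ \min\{\delta,\varphi\}\}\big\}.$$

**Theorem 5.** *In both cases, these instances can be solved in time $2^{n^{\tau+o(1)}}$. Under ETH they cannot be solved in time $2^{O(n^{\tau-\varepsilon})}$ for any $0<\varepsilon<\tau$. The lower bound holds for unit costs, with gains in $\{-1,0,1\}$ in the first case and in $\{0,1\}$ in the second.*

**Proof.** Trying all positions of all rectangles takes time $(N+1)^k$. Together with Theorem 3, Lemma 5 and Corollary 1, this gives the upper bound.

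For the lower bound, choose a rational $\rho$ with $\tau-\varepsilon<\rho<\tau$. Given a normal formula of sufficiently large length $\nu$, take a board with $n=\lceil\nu^{1/\rho}\rceil$ columns and $m=\lfloor n^\alpha\rfloor$ rows. Since $n^{\tau-\varepsilon}=o(\nu)$, it suffices to fit one of the constructions of Theorem 2 on this board within the limits on $k$ and $d$. Each construction has at most $n^{\rho+o(1)}$ rectangles, and $\rho<\kappa$, so the limit on $k$ holds.

If $\rho<\alpha$, use part (i), which has two sizes. Otherwise $\rho<\min\{\delta,\varphi\}$, and the limit on $d$ holds because $d\le k\le n^{\rho+o(1)}$. It remains to fit the blocks. If $h\le m$ and $w\le n$, the board has room for at least $mn/(4hw)$ disjoint blocks of size $h\times w$.

If $\varphi=(1+\alpha)/2$, then $\rho<1$ and $2\rho<1+\alpha$, so the blocks of part (iii) fit. This settles non-negative gains, and also arbitrary gains when $\alpha=0$.

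In the remaining case, apply part (ii) with $s=\lfloor\nu^{\eta/\rho}\rfloor$, for a rational $\eta$ with $0\le\eta\le\rho/2$. The block height, block width and total area are at most $n^{\eta+o(1)}$, $n^{\rho-\eta+o(1)}$ and $n^{2\rho-\eta+o(1)}$, respectively. The blocks thus fit if
$$\eta<\alpha,\qquad\rho-\eta<1,\qquad2\rho-\eta<1+\alpha .$$
If $\rho/2<\alpha$, take $\eta=\rho/2$. The conditions then follow from $\alpha\le1$ and $\rho<\frac23(1+\alpha)$. If $\rho/2\ge\alpha$, take $\eta$ slightly below $\alpha$. They then follow from $\rho<\alpha+\frac12$. ∎

**Proof of Theorem 1.** The algorithms are those of Theorem 3 and Corollary 1.

For the lower bounds, take $\alpha=1$ and $\kappa=\delta=2$ in the preceding proof. The boards are square, so $N=n^2$. We get $\tau=4/3$ for arbitrary gains and $\tau=1$ for non-negative gains, which proves (i) and (ii)(a).

For (ii)(b), the blocks of Theorem 2(iii) form a single row with at most $\nu^{2+o(1)}$ cells.

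For (ii)(c), we use the reduction in Theorem 1(i) of Abraham et al. (2023). It turns a 3-CNF formula with $p$ clauses and $q$ variables into an equivalent instance on an $O(p)\times O(q)$ board. The instance has as many identical unit-cost $3\times3$ rectangles as cells, which is equivalent to an unlimited stock. ∎

## 6. Conclusions

Under ETH, the optimal time exponent of BoPP in terms of the board area is $2/3$, and it becomes $1/2$ as soon as negative gains, overlap or the limit on the stock is removed. The variety of the rectangles accounts for the difference. On a square board with sufficiently many rectangles, variety starts to affect the exponent at about $\sqrt N$ different sizes and stops doing so at about $N^{2/3}$. With non-negative gains it does not affect the exponent on such boards at all.

These are worst-case results, and the algorithms use exponential space, so they do not predict the behavior of solvers on benchmark instances. Lower-order factors in the exponents also remain open. Our main reduction loses a factor $2^{O(\sqrt{\log N})}$, and we do not know whether time $2^{o(N^{2/3})}$ is possible. Nor do we know whether non-negative gains allow time $2^{O(\sqrt N)}$.
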